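\documentclass[letterpaper,11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\ALW}{\overline{\mathrm{LW}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bf Tight liquid welfare bounds for position mechanisms \\ beyond pure equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voudouris proved that the Generalized Second Price auction (GSP), the Vickrey-Clarke-Groves mechanism (VCG) and the Expressive Generalized First Price auction (EGFP) have liquid price of anarchy and stability $2$ for pure equilibria under complete information. We find the exact bounds when values and budgets are random, private and arbitrarily correlated, assuming no overbidding and no overbudgeting in GSP and VCG. With hard budgets, ex-post liquid welfare and $n\ge2$ players, the Bayes-Nash liquid price of anarchy and stability both equal $n$ for GSP and VCG, and both equal $\rho\approx2.188$ for EGFP. When budgets and the welfare cap apply in expectation, the liquid price of anarchy for coarse correlated equilibria is $2$ for VCG and $\rho$ for GSP and EGFP. For GSP this is below the recent bound of $2.582$, which we show to be the exact value, under complete information, if overbidding is forbidden only on average.
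\end{abstract}

\section{Introduction}
Search engines sell the advertising positions next to their results through position mechanisms. The advertisers who take part have limited budgets, and they rarely know the values or the budgets of their competitors. We ask how much efficiency the standard mechanisms lose when both features are present.

Without budgets, the question has a long history. Edelman {\em et al.}~\cite{EOS07} and Varian~\cite{V07} showed that the {\em generalized second price auction} (GSP) has efficient pure equilibria. Lucier and Paes Leme~\cite{LPL11} and Caragiannis {\em et al.}~\cite{CKK15} bounded its price of anarchy by a constant under no-overbidding, even for correlated values. D\"utting {\em et al.}~\cite{DFP14} studied the {\em expressive generalized first price auction} (EGFP), which accepts a separate bid for each position.

With budgets, the usual benchmark is the {\em liquid welfare}~\cite{DPL14,ST13}, in which no player counts for more than her budget. Voudouris~\cite{V19} proved that the liquid price of anarchy and stability of GSP, VCG and EGFP is exactly $2$ for pure Nash equilibria under complete information. For GSP and VCG he assumed that the players bid neither above their values nor beyond their budgets (the {\em no-over assumption}). He left open the case of random values and budgets, and of Bayes-Nash and coarse correlated equilibria.

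For random outcomes, the liquid welfare has two definitions. Azar {\em et al.}~\cite{AFGR17} cap the value of a player in each outcome. For this {\em ex-post} measure, they proved constant bounds for mixed and Bayes-Nash equilibria of simultaneous auctions with additive players when the items are finely divisible, and showed that divisibility is needed. Work on proportional allocation~\cite{CV16,CST16} caps the expected value instead, which is more lenient. The paper closest to ours, besides~\cite{V19}, is by Kroll {\em et al.}~\cite{KST26}. For coarse correlated equilibria with budgets, they give bounds of $2.188$ for the generalized first price auction and $2.582$ for GSP. The constant $2.188$ had appeared earlier for first price auctions with autobidders~\cite{DMMZZ24,CKKLST25}.

We answer the question of Voudouris with tight bounds for all three mechanisms. The table lists them, where $n$ is the number of players, $\rho\approx2.188$ is defined in Section~\ref{sec:prelim}, and the no-over assumption is in force for GSP and VCG. Our upper bounds in the table hold for arbitrarily correlated values and budgets.

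\begin{center}
\begin{tabular}{lllccc}
\hline
Budgets and cap & Equilibria & Liquid price of & GSP & VCG & EGFP\\
\hline
hard & pure, complete information~\cite{V19} & anarchy, stability & $2$ & $2$ & $2$\\
hard (ex-post) & Bayes-Nash & anarchy, stability & $n$ & $n$ & $\rho$\\
hard (ex-post) & correlated & anarchy & $n$ & $n$ & $\rho$\\
in expectation & coarse correlated & anarchy & $\rho$ & $2$ & $\rho$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:hard} treats hard budgets, which is the model of~\cite{V19}. Uncertainty separates the mechanisms: in GSP and VCG {\em every} Bayes-Nash equilibrium may lose a factor arbitrarily close to $n$, while EGFP retains a constant fraction of the ex-post optimum even though positions are indivisible. Section~\ref{sec:average} treats budgets that hold in expectation, where our bound for GSP is $2.188$ in place of $2.582$. We were unable to consult the full text of~\cite{KST26}, and in particular its no-overbidding condition, so we settle both usual versions. If bids never exceed values, as in~\cite{V19}, the answer is $\rho$. If this is required only on average, the answer under complete information is exactly $1+\frac{e}{e-1}\approx2.582$; we claim no novelty for the upper bound in this last statement. Section~\ref{sec:open} lists what remains open.

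\section{Preliminaries}\label{sec:prelim}
We have $n\ge2$ players and $n$ positions with click-through rates (CTRs) $\alpha_1\ge\dots\ge\alpha_n>0$. Put $\alpha_{n+1}=0$ and $\delta_k=\alpha_k-\alpha_{k+1}$. The {\em type} $\tau_i=(v_i,c_i)$ of player $i$ consists of a value per click $v_i\ge0$ and a budget $c_i\ge0$. The type profile is drawn from a prior with bounded support, which need not be a product distribution. {\em Complete information} means that the prior is a point mass. The {\em liquid value} of player $i$ for position $j$ is $w_{ij}=\min\{\alpha_jv_i,c_i\}$.

Given a bid profile $\bb$, player $i$ receives a position $\sigma_i(\bb)$, pays $p_i(\bb)$, and has utility $u_i(\bb)=\alpha_{\sigma_i(\bb)}v_i-p_i(\bb)$. Ties go to the player with the smaller index. We write $x^+=\max\{x,0\}$.

\subsection*{The mechanisms}
In GSP and VCG, bids are non-negative scalars and the $j$-th highest bid, denoted by $\beta_j$, wins position $j$. With $\beta_{n+1}=0$, the payment for this position is $\alpha_j\beta_{j+1}$ in GSP and $\sum_{k\ge j}\delta_k\beta_{k+1}$ in VCG. The latter never exceeds the former.

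In EGFP, the bid $b_i$ has a non-negative entry $b_{ij}$ for every position $j$. For $j=1,\dots,n$ in turn, position $j$ goes to the unassigned player with the largest $b_{ij}$, who pays this amount.

The {\em declared value} of player $i$ is $d_i(\bb)=\alpha_{\sigma_i(\bb)}b_i$ in GSP and VCG, and $d_i(\bb)=b_{i,\sigma_i(\bb)}$ in EGFP. In all cases $p_i(\bb)\le d_i(\bb)$.

\subsection*{Budgets and the no-over assumption}
A {\em play} is a joint distribution of types and bids under which the types follow the prior. The bidding of player $i$ is {\em admissible}
\begin{itemize}
\item under {\em hard budgets}, if $d_i(\bb)\le c_i$ almost surely;
\item under {\em average budgets}, if $\E[d_i(\bb)\mid\tau_i]\le c_i$ almost surely.
\end{itemize}
In GSP and VCG, admissibility also requires $b_i\le v_i$ almost surely, in both models. For EGFP, admissibility is just the budget constraint. For GSP and VCG with hard budgets, it is the no-over assumption of~\cite{V19}. As in that paper, it applies to deviations too.

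\subsection*{The game}
A {\em deviation} of player $i$ replaces $b_i$ by a function of $\tau_i$, $b_i$ and fresh private randomness. It is {\em coarse} if it ignores $b_i$. A play in which everybody bids admissibly is a {\em correlated equilibrium} if, for every player $i$ and almost every $\tau_i$, no admissible deviation increases $\E[u_i\mid\tau_i]$. It is a {\em coarse correlated equilibrium} if this holds for the admissible coarse deviations. A {\em Bayes-Nash equilibrium} is a correlated equilibrium in which each player computes her bid from her own type and independent private randomness.

\subsection*{Liquid welfare, price of anarchy and price of stability}
The liquid welfare of a play is
$$\LW=\sum_i\E\big[w_{i,\sigma_i(\bb)}\big]\qquad\text{or}\qquad\ALW=\sum_i\E\Big[\min\big\{\E[\alpha_{\sigma_i(\bb)}v_i\mid\tau_i],\,c_i\big\}\Big]$$
under hard or average budgets, respectively. Let $(o_1,\dots,o_n)$ be an assignment that maximizes $\sum_iw_{i,o_i}$ for the realized types, and let $\OPT=\sum_i\E[w_{i,o_i}]$. For a given equilibrium concept, the {\em liquid price of anarchy} of a mechanism is the supremum, over the games that have an equilibrium, of $\OPT$ divided by the liquid welfare of the worst equilibrium. The {\em liquid price of stability} uses the best equilibrium instead.

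\subsection*{The constant $\rho$}
Let $r\approx1.188$ be the solution of $r\ln\frac{r}{r-1}=r+1$ in $(1,\infty)$, and let $\rho=1+r$. The solution is unique because $\ln\frac r{r-1}-\frac1r$ decreases from $\infty$ to $0$.

Our upper bounds use the familiar random bid shading of~\cite{LPL11,CKK15,ST13}. Let $\mu$ be the measure on $[0,1/r]$ with density $r/(1-z)$. Direct integration gives, for all $w,t\ge0$,
\begin{equation}\label{eq:mu}
\int\dd\mu=\rho,\qquad\int z\dd\mu=r,\qquad\int(1-z)\,w\,\one\{zw>t\}\dd\mu=(w-rt)^+.
\end{equation}

Our lower bounds use a distribution that is standard for first price auctions (see, e.g., \cite{CKST16}). For $y\in(0,1)$, let $T\in[0,1-y]$ have distribution function $F_y(t)=y/(1-t)$ on this interval. Then $\Pr[T=0]=y$, $(1-t)F_y(t)\le y$ for all $t\ge0$, and $\E[T]=1-y+y\ln y$. The number $y_0=1-1/r$ satisfies $\ln y_0=y_0-2$. Hence $y_0<1/e$ and $1+y_0\ln y_0=(1-y_0)^2$, which gives
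\begin{equation}\label{eq:ratio}
\frac{1+\E[T]}{y+\E[T]}=1+\frac{1-y}{1+y\ln y}=\rho\qquad\text{for }y=y_0.
\end{equation}

\section{Bounds for hard budgets}\label{sec:hard}
Theorem~\ref{thm:hard-lower} gives games in which all Bayes-Nash equilibria are inefficient, and Theorem~\ref{thm:hard-upper} matches these bounds for all correlated equilibria. The weakness of GSP and VCG is that a player with any chance of being ranked first must choose a bid that she could afford in the first position. This bid then determines her rank further down as well. The equilibrium that we construct for these two mechanisms has no ties, so the loss is not an effect of tie-breaking.

\begin{theorem}\label{thm:hard-lower}
With hard budgets and any fixed number $n\ge2$ of players, the Bayes-Nash liquid price of stability is at least $n$ for GSP and VCG (under the no-over assumption) and at least $\rho$ for EGFP. This holds even for independent types.
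\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1/2)$. In both constructions, $\alpha_1=1$, the types are independent, and all budgets have the same essential infimum $\underline c$. Let $x_i$ be the bid of player $i$ for the first position, that is, $b_i$ or $b_{i1}$. We claim that, in every admissible profile of independent strategies,
\begin{equation}\label{eq:within}
x_i\le c_i\quad\text{almost surely.}
\end{equation}
Take a rational $x>\underline c$. With positive probability all budgets are below $x$. On that event all the $x_\ell$ are below $x$, because the highest of them is within the budget of the winner. So $\Pr[\max_{\ell\ne i}x_\ell<x]>0$. If $\Pr[c_i<x<x_i]$ were positive, then by independence player $i$ would, with positive probability, win the first position with a declared value above her budget. This proves~\eqref{eq:within}. The last step applies equally to an admissible deviation of player $i$ from the profile, which therefore also satisfies~\eqref{eq:within}.

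\paragraph{GSP and VCG.}
Let $\alpha_j=\varepsilon^{j-1}$, $v_1=4/\alpha_n$, and $v_i=4/\alpha_{i-1}$ for $i\ge2$. Split $[1,1+\varepsilon]$ into $n$ equal intervals. With probability $1-\varepsilon$ the budget $c_i$ is uniform on the $i$-th highest of them, and otherwise it is uniform on $[1,1+\varepsilon]$.

The bid $c_i$ is always admissible. Suppose that player $i$ raises her bid from $b_i\le c_i$ to $c_i$. If her position is unchanged, then so is her payment. If she moves up to position $j$, her utility grows by at least $\alpha_j\big((1-\varepsilon)v_i-c_i\big)>0$. By~\eqref{eq:within}, it is therefore an equilibrium for all players to bid their budgets. Moreover, every equilibrium ranks the players by budget almost surely. Indeed, whenever $\ell$ is above $i$ and $c_\ell<c_i$, we have $b_\ell<c_i$, so the bid $c_i$ would move $i$ up.

With probability at least $1-n\varepsilon$, this ranking puts every player $i$ in position $i$. Then player $1$ contributes at most $1+\varepsilon$ and every other player at most $4\varepsilon$. Thus $\LW\le1+\varepsilon+4n\varepsilon+2n^2\varepsilon$ in every equilibrium. If instead player $1$ takes position $n$ and every $i\ge2$ takes position $i-1$, then everybody contributes her whole budget. So $\OPT\ge n$, and we let $\varepsilon\to0$.

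\paragraph{EGFP.}
Let $\alpha_j=\varepsilon$ for $j\ge2$, $y=y_0$ and $H=\varepsilon^{-5}$. We call $(1-\varepsilon)v_i$, the extra value of the first position, the {\em premium} of player $i$. Player $2$ has premium $H$ and budget $T\sim F_y$. With probability $1-\varepsilon$, player $1$ is {\em ordinary}, with $v_1=c_1=1$. Otherwise she is {\em eager}, with premium $H$ and a budget uniform on $[0,1]$. All other players have value and budget $0$, and by~\eqref{eq:within} they never win the first position.

We first exhibit an equilibrium. Player $2$ bids $x_2=c_2$, an eager player $1$ bids $x_1=\min\{c_1,1-y\}$, and all other bids are $0$. Positive bids for the later positions are useless, so it suffices to compare the utilities in excess of $\varepsilon v_i$ that result from bids $x\le c_i$ for the first position. Player $1$ with premium $h$ obtains $(h-x)F_y(x)$. On $[0,1-y]$ this decreases if $h<1$ and increases if $h>1$, and beyond $1-y$ it decreases. So both kinds of player $1$ best-respond. Player $2$ obtains $0$ from $x=0$, and $(H-x)(1-\varepsilon+\varepsilon x)$ from $x\in(0,1-y)$. The latter is positive and increasing, as $\varepsilon(H-1)>1$. So she best-responds too.

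Now take any equilibrium. Say that $i\in\{1,2\}$ {\em misses} if her premium is $H$ and she loses the first position although $x_{3-i}<c_i$. Consider the deviation in which, whenever her premium is $H$, she bids $c_i$ for the first position and $0$ for the rest. It gains at least $H-1$ when she misses and, by~\eqref{eq:within}, never loses more than $1$. Hence each of the two players misses with probability at most $1/H$.

For $x\in[0,1-\varepsilon^2]$, consider the independent events
$$\{\text{player $1$ is eager and }x<c_1<x+\varepsilon^2\}\qquad\text{and}\qquad\{x_2\le x\text{ and }c_2>x+\varepsilon^2\}.$$
If both occur, then $x_2<c_1$ and $x_1<c_2$, so one of the two players misses. The first event has probability $\varepsilon^3$, so the second has probability at most $2/(H\varepsilon^3)=2\varepsilon^2$. Writing $G(x)=\Pr[x_2\le x]$, we get $G(x)\le F_y(x+\varepsilon^2)+2\varepsilon^2$, and thus
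$$(1-x)G(x)\le y+3\varepsilon^2.$$
This inequality is trivial for $x>1-\varepsilon^2$. Also, $G(0)\ge y$ by~\eqref{eq:within}.

Let $\omega$ be the probability that player $1$ wins the first position, given that she is ordinary. Since she does not prefer to bid $0$ everywhere,
$$(1-\varepsilon)y\le\E\big[(1-\varepsilon-x_1)G(x_1)\mid\text{ordinary}\big]\le y+3\varepsilon^2-\varepsilon\omega.$$
So $\omega\le y+3\varepsilon$, and $\LW\le\E[T]+\omega+2\varepsilon\le\E[T]+y+5\varepsilon$. Player $2$ contributes her whole budget in any position, so $\OPT\ge1-\varepsilon+\E[T]$. The bound follows from~\eqref{eq:ratio} as $\varepsilon\to0$.
\end{proof}

The obstacle to ex-post upper bounds, noted in~\cite{AFGR17}, is that a player may draw most of her utility from rare outcomes that are worth far more than her budget. We avoid it by using deviations that only raise the equilibrium bids, so that these outcomes are never given up. Deviations that build on equilibrium play are also used for sequential auctions without budgets~\cite{ST13}.

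\begin{theorem}\label{thm:hard-upper}
With hard budgets and any prior, every correlated equilibrium satisfies $\OPT\le n\cdot\LW$ in GSP and VCG (under the no-over assumption), and $\OPT\le\rho\cdot\LW$ in EGFP.
\end{theorem}

\begin{proof}
Define the {\em liquid utility} $\hat u_i(\bb)=w_{i,\sigma_i(\bb)}-p_i(\bb)$, so that
$$u_i(\bb)=\hat u_i(\bb)+(\alpha_{\sigma_i(\bb)}v_i-c_i)^+.$$
If an admissible deviation $b_i'$ never moves player $i$ to a later position, then it never decreases the second term. The equilibrium condition then implies
\begin{equation}\label{eq:up}
\E[\hat u_i(\bb)]\ge\E[\hat u_i(b_i',\bb_{-i})].
\end{equation}
Below, $\sigma_i$ stands for $\sigma_i(\bb)$.

\paragraph{GSP and VCG.}
Let $b_i'=\max\{b_i,w_{i1}/\alpha_1\}$. This is admissible, because $\alpha_jw_{i1}/\alpha_1\le w_{ij}$ for all $j$. In particular, $\hat u_i(b_i',\bb_{-i})\ge0$. If $w_{i1}>\alpha_1\beta_1$, the deviation wins the first position for at most $\alpha_1\beta_1$. If $\sigma_i=1$, it changes neither her position nor her payment. Therefore
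$$\hat u_i(b_i',\bb_{-i})-\hat u_i(\bb)\ge w_{i1}-w_{i,\sigma_i}-\alpha_1\beta_1\one\{\sigma_i\ne1\}.$$
We sum over $i$ and apply~\eqref{eq:up} to get $\OPT\le\sum_i\E[w_{i1}]\le\LW+(n-1)\E[\alpha_1\beta_1]$. The no-over assumption for the winner of the first position gives $\E[\alpha_1\beta_1]\le\LW$.

\paragraph{EGFP.}
First, $p_i(\bb)\le w_{i,\sigma_i}$ almost surely. To see this, let player $i$ replace every $b_{ij}$ by $\min\{b_{ij},w_{ij}\}$, which is admissible and ensures non-negative utility. Where $p_i(\bb)\le w_{i,\sigma_i}$, her outcome is unchanged. Where $w_{i,\sigma_i}<p_i(\bb)\le c_i$, her utility was negative and strictly improves. So the latter event has probability zero.

Let $q_j$ be the winning bid for position $j$ under $\bb$. Fix $i$, and write $\sigma=\sigma_i$, $o=o_i$, $w_j=w_{ij}$ and $p=p_i(\bb)=q_\sigma$. Player $i$ draws $z$ from $\mu/\rho$ and bids
$$b_{ij}'=\max\{b_{ij},zw_j\}\quad\text{for every position }j.$$
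The auction runs as under $\bb$ until she wins. Either she wins a position $j<\sigma$, where $b_{ij}$ was a losing bid, and pays $zw_j$; or she wins $\sigma$ and pays $\max\{p,zw_\sigma\}$. So the deviation is admissible, \eqref{eq:up} applies, and the resulting liquid utility $\hat u(z)$ is non-negative. We claim that
\begin{equation}\label{eq:egfp}
\int\hat u(z)\dd\mu+\rho p\ge w_o+r(q_\sigma-q_o).
\end{equation}

Suppose that $\sigma>o$. Whenever $zw_o>q_o$, she wins some $j\le o$, and $\hat u(z)=(1-z)w_j\ge(1-z)w_o$. By~\eqref{eq:mu}, the integral is at least $w_o-rq_o$. Since $\rho p\ge rq_\sigma$, we obtain~\eqref{eq:egfp}.

Suppose that $\sigma\le o$. As $p\le w_\sigma$, we have $\max\{p,zw_\sigma\}\le zw_\sigma+(1-z)p$. So $\hat u(z)\ge(1-z)(w_\sigma-p)$, whichever position she wins. By~\eqref{eq:mu}, the left side of~\eqref{eq:egfp} is at least $w_\sigma-p+\rho p\ge w_o+rq_\sigma$, which again suffices.

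Combining~\eqref{eq:up} and~\eqref{eq:egfp},
$$\rho\,\E[w_{i,\sigma_i}]=\rho\,\E[\hat u_i(\bb)+p_i(\bb)]\ge\E[w_{i,o_i}]+r\,\E[q_{\sigma_i}-q_{o_i}].$$
Both assignments are permutations, so the last terms cancel in the sum over $i$.
\end{proof}

\section{Bounds for average budgets}\label{sec:average}
When budgets hold in expectation, a player can accept a small risk of winning an expensive position, and the factor $n$ disappears. In this section the worst case is taken over all $n$. We again start with the lower bounds.

\begin{theorem}\label{thm:avg-lower}
With average budgets, the liquid price of anarchy for coarse correlated equilibria is at least $2$ for VCG and at least $\rho$ for GSP (both under the no-over assumption), and at least $\rho$ for EGFP. This holds even under complete information.
\end{theorem}

\begin{proof}
Let $m$ be a large integer.

\paragraph{VCG.}
We adapt the example of~\cite{V19}. Take CTRs $(1,1/m)$, types $(m,1)$ and $(1,1)$, and bids $(1,0)$. Player $1$ gets the first position for free and player $2$ cannot outbid her, so this is an equilibrium. It has $\ALW=1+1/m$, while $\OPT=2$.

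\paragraph{GSP.}
Fix $y\in(0,1/e)$, and fix $s\in(0,y/2)$ so small that $1-F_y(s)>1+y\ln y$. This is possible since $\ln y<-1$. Let $k=m^2$ and $T\sim F_y$. There are $k$ positions with CTR $1$ and $k$ positions with CTR $1/m$. There are $k$ {\em rich} players of type $(1,1)$, and $k$ {\em poor} players of type $(m,c)$, where $c=\E[T]+2/m<1$.

The play is as follows. Draw $T$. The {\em leaders} are the rich players if $T\le s$, and the poor players otherwise. Order the leaders uniformly at random. For $\ell\le m$ the $\ell$-th leader bids $\min\{1,T+\ell/m\}$, and the remaining leaders bid $T+1/m$. All other players bid $T$. Thus the leaders take the positions with CTR $1$. All bids are at most $1$ and, given $T$, the expected bid of any player is at most $T+1/m+m/k=T+2/m$. So the play is admissible.

Suppose that a player deviates to a fixed bid $x$, and let $\bar x=\min\{x,1\}$. She gets a position with CTR $1$ only if $T\le x$, and then she pays at least $\bar x-2/m$. Indeed, she pays at least $T$; and if $\bar x-2/m>T$, then $[\bar x-2/m,\bar x)$ contains the bids of two leaders, at least one of whom is an opponent. Consequently,
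\begin{equation}\label{eq:clicks}
\E[\text{CTR}-\text{payment}]\le F_y(x)(1-\bar x+2/m)+1/m\le y+3/m.
\end{equation}
By linearity, the bound $y+3/m$ holds for every coarse deviation.

For a rich player, \eqref{eq:clicks} bounds the utility of deviating. Her utility in the play is at least
$$\E[(1-T)\one\{T\le s\}]-2/m=y+y\ln\tfrac1{1-s}-2/m\ge y+ys-2/m,$$
which is larger when $m$ is large. An admissible deviation of a poor player has expected payment at most $c$. By~\eqref{eq:clicks}, its utility is at most $m(y+c+3/m)=m(1+y\ln y)+5$. Her utility in the play is at least $m(1-F_y(s))-1$, which is again larger when $m$ is large. So the play is a coarse correlated equilibrium.

We have $\ALW\le k(c+F_y(s)+1/m)$, and placing the rich players first shows that $\OPT\ge k(1+c)$. Take $y=y_0$, let $m\to\infty$ and then $s\to0$, and use~\eqref{eq:ratio}.

\paragraph{EGFP.}
Use the same instance with $k=1$. For the first position the leader bids $T+1/m$ and the other player bids $T$; both bid $0$ for the second. A deviating bid $x$ wins the first position only if $T\le x$, and then costs $x$. So~\eqref{eq:clicks} holds, and the rest of the argument is unchanged.
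\end{proof}

For the upper bounds we follow~\cite{CV16,V19} in treating separately the players whose value reaches their budget. For the other players we remove the budget constraint with a Lagrange multiplier, as is common in work on budget pacing (see, e.g., \cite{BKK21}).

Fix a coarse correlated equilibrium, a player $i$, and a type $\tau_i=(v,c)$ for which the equilibrium conditions hold. Expectations are now conditional on this type. Write $\sigma=\sigma_i(\bb)$, $o=o_i$, $p=p_i(\bb)$, and
$$V=\E[v\alpha_\sigma],\qquad P=\E[p],\qquad U=V-P.$$
The zero bid shows that $U\ge0$. Let $X=[0,v]$ in GSP and VCG, and $X=\prod_j[0,\alpha_jv]$ in EGFP. For $x\in X$, let $a(x)$, $p(x)$, $d(x)$ and $u(x)$ be the CTR, payment, declared value and utility of player $i$ under $(x,\bb_{-i})$.

\begin{lemma}\label{lem:dual}
If $V<c$, there is $\gamma\in(0,1]$ such that $L(x)=\gamma u(x)-(1-\gamma)d(x)$ satisfies
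$$\gamma U\ge(1-\gamma)c+\E[L(x)]\qquad\text{for all }x\in X.$$
\end{lemma}

\begin{proof}
For $B\ge0$, let $\varphi(B)$ be the supremum of the expected utility over the finite mixtures of bids in $X$ whose expected declared value is at most $B$. This function is finite, non-decreasing and concave, and $\varphi(c)\le U$ by the equilibrium condition. As $c>0$, it has a supergradient $\lambda\ge0$ at $c$. So $\E[u(x)]\le\varphi(\E[d(x)])\le U+\lambda(\E[d(x)]-c)$. Multiply by $\gamma=1/(1+\lambda)$.
\end{proof}

For $z\in[0,1]$, let $x_z$ be the bid $\gamma vz$ in GSP and VCG, and the vector $(\alpha_j\gamma vz)_j$ in EGFP. Since $p(x_z)\le d(x_z)=\gamma vz\,a(x_z)$,
\begin{equation}\label{eq:L}
L(x_z)\ge\gamma v(1-z)\,a(x_z)\ge0,\qquad L(x_1)=\gamma\big(\gamma v\,a(x_1)-p(x_1)\big).
\end{equation}
The first inequality treats the deviating player as if she paid her bid. For GSP this is too wasteful when she holds a good position at a price far below her bid. There we will use that a lower bid often wins the same position at the same price.

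\begin{theorem}\label{thm:avg-upper}
With average budgets and any prior, every coarse correlated equilibrium satisfies $\OPT\le2\cdot\ALW$ in VCG and $\OPT\le\rho\cdot\ALW$ in GSP (both under the no-over assumption), and $\OPT\le\rho\cdot\ALW$ in EGFP.
\end{theorem}

\begin{proof}
Let $R=2$ for VCG and $R=\rho$ otherwise. Define $q_j=\sum_{k\ge j}\delta_k\beta_k$ in GSP and VCG, and let $q_j$ be the winning bid for position $j$ in EGFP. In all cases $q_j\ge0$ and $q_\sigma\le d_i(\bb)$. With $W=\min\{v\,\E[\alpha_o],c\}$, we will show that
\begin{equation}\label{eq:goal}
R\min\{V,c\}\ge W+(R-1)\,\E[q_\sigma-q_o].
\end{equation}
As $W\ge\E[w_{io}]$, the theorem follows by averaging over $\tau_i$ and summing over $i$, which cancels the last terms.

If $V\ge c$, then~\eqref{eq:goal} holds because $W\le c$ and $\E[q_\sigma]\le c$. So assume that $V<c$, take $\gamma$ from Lemma~\ref{lem:dual}, and note that
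\begin{equation}\label{eq:W}
W\le(1-\gamma)c+\gamma v\,\E[\alpha_o].
\end{equation}

For GSP and VCG we use the decomposition of the allocation into thresholds (cf.~\cite{HHT14}). Let $t_k$ be the $k$-th highest bid of the other players, with $t_n=0$. Then $t_k=\beta_k$ for $k<\sigma$, $p\ge\sum_{k\ge\sigma}\delta_kt_k$, and $a(x)\ge\sum_k\delta_k\one\{x>t_k\}$. For $h>0$, put
$$S_h=\sum_k\delta_k(\gamma v-ht_k)^++hp.$$
Keep only the terms with $k\ge\min\{\sigma,o\}$ and drop their positive parts. Using also $\beta_k\le b_i$ for $k\ge\sigma$, we get
\begin{align}
S_h&\ge\gamma v\alpha_o+h(q_\sigma-q_o)&&\text{if }\sigma\ge o,\label{eq:below}\\
S_h&\ge\gamma v\alpha_\sigma\quad\text{and}\quad q_\sigma-q_o\le(\alpha_\sigma-\alpha_o)b_i&&\text{if }\sigma<o.\label{eq:above}
\end{align}

\paragraph{VCG.}
The payment rule gives $x\,a(x)-p(x)=\sum_k\delta_k(x-t_k)^+$ for every bid $x$. Apply Lemma~\ref{lem:dual} to $x_1=\gamma v$, use~\eqref{eq:L}, and divide by $\gamma$. This yields $V=U+P\ge(1-\gamma)c+\E[S_1]$. By~\eqref{eq:below}, \eqref{eq:above} and $b_i\le v$, we always have $S_1+v\alpha_\sigma\ge\gamma v\alpha_o+q_\sigma-q_o$. Together with~\eqref{eq:W}, this proves~\eqref{eq:goal}.

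\paragraph{GSP.}
Let $I=\int L(x_z)\dd\mu$. Integrating Lemma~\ref{lem:dual} and using $c>V$,
$$\rho\gamma U\ge\rho(1-\gamma)c+\E[I]\ge(1-\gamma)c+r(1-\gamma)V+\E[I].$$
Since $\rho V=\rho\gamma U+\rho\gamma P+\rho(1-\gamma)V$, we obtain
\begin{equation}\label{eq:Z}
\rho V\ge(1-\gamma)c+\E[Z],\qquad\text{where }Z=I+\rho\gamma p+(\rho+r)(1-\gamma)v\alpha_\sigma.
\end{equation}
By~\eqref{eq:W}, it suffices to prove that, almost surely,
\begin{equation}\label{eq:point}
Z\ge\gamma v\alpha_o+r(q_\sigma-q_o).
\end{equation}
By~\eqref{eq:mu} and~\eqref{eq:L}, $I\ge\sum_k\delta_k(\gamma v-rt_k)^+$. As $p\le v\alpha_\sigma$, it follows that $Z\ge S_r$. So~\eqref{eq:point} follows from~\eqref{eq:below} if $\sigma\ge o$, and from~\eqref{eq:above} if $\sigma<o$ and $rb_i\le\gamma v$.

In the remaining case, $\sigma<o$ and $x_z\le\gamma v/r<b_i$ for all $z\in[0,1/r]$. We claim that
$$L(x_z)+\gamma p\ge\gamma^2z\,v\alpha_\sigma.$$
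If $x_z\le t_\sigma$, this holds because $L(x_z)\ge0$ and $p=\alpha_\sigma t_\sigma\ge\gamma zv\alpha_\sigma$. If $t_\sigma<x_z<b_i$, the bid $x_z$ wins position $\sigma$ at the price $p$. Then $L(x_z)+\gamma p=\gamma v\alpha_\sigma(1-z+\gamma z)$, and the claim holds again. Integrating it gives $I+\rho\gamma p\ge r\gamma^2v\alpha_\sigma$, and hence
$$Z\ge r\big(\gamma^2+2(1-\gamma)\big)v\alpha_\sigma\ge rv\alpha_\sigma\ge\gamma v\alpha_o+r(\alpha_\sigma-\alpha_o)b_i,$$
where the last step uses $b_i\le v$ and $\gamma\le r$. By~\eqref{eq:above}, this proves~\eqref{eq:point}.

\paragraph{EGFP.}
The derivation of~\eqref{eq:Z} applies unchanged, so it suffices to prove~\eqref{eq:point} in expectation. Compare the runs of the auction on $\bb$ and on $(x_z,\bb_{-i})$. As long as $i$ is unassigned in the second run, every other player who is unassigned there is also unassigned at the same stage of the first run. This follows by induction on the positions. Suppose that $i$ does not win position $j$ in the second run. If the winner of $j$ in the first run is one of her remaining opponents in the second, then that player beats all the other remaining opponents, and so wins $j$ in both runs.

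Hence, if $i$ is still unassigned when position $o$ is sold, her opponents bid at most $q_o$ for it. So $a(x_z)\ge\alpha_o$ whenever $z\gamma v\alpha_o>q_o$, and \eqref{eq:mu} and~\eqref{eq:L} give $I\ge\gamma v\alpha_o-rq_o$. As $V\ge P$, the other two terms of $Z$ have total expectation at least $rP=r\,\E[q_\sigma]$.
\end{proof}

Finally, we consider GSP under the {\em weak no-over assumption}. It replaces the requirement $b_i\le v_i$ by $\E[d_i(\bb)]\le\E[\alpha_{\sigma_i(\bb)}v_i]$, for plays and deviations alike. The constant that results is the one in the bound of Kroll {\em et al.}~\cite{KST26}. We prove both directions so that they refer to the same model.

\begin{theorem}\label{thm:weak}
With average budgets, complete information and the weak no-over assumption, the liquid price of anarchy of GSP for coarse correlated equilibria is exactly $1+\frac e{e-1}$.
\end{theorem}

\begin{proof}
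For the lower bound, we extend the GSP instance of Theorem~\ref{thm:avg-lower}. Add a first position with CTR $m$, one more position with CTR $1$, one more rich player, and a {\em special} player with value $K=(y-2s)m\ge2$ and budget $mK$. A uniformly random rich player, chosen independently of $T$, is the {\em blocker} and bids $K$. The special player bids $T+1/(2m)$, and the other $2k$ players bid as before.

The expected declared value of a rich player is at most $mK/(k+1)+s+3/m\le y-s+3/m$. Her expected value is at least $yk/(k+1)$, so she bids admissibly for large $m$. The other players never overbid and respect their budgets.

The special player gets a position with CTR $1$ at the price $T$. She can never do better: no such position is cheaper, the first position would cost her $K$ per click, and a position with CTR $1/m$ is worth at most $1\le K-T$. For a rich or poor player, \eqref{eq:clicks} still holds conditionally on not being the blocker, since the first position then costs $K>1$ per click. Being the blocker adds at most $m/(k+1)\le1/m$ to that bound. In the play the blocker has non-negative utility, so our lower bound on the utility of a rich player shrinks only by the factor $k/(k+1)$. Thus the comparisons in Theorem~\ref{thm:avg-lower} remain valid for large $m$, and the play is an equilibrium.

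Now $\ALW\le k(c+F_y(s)+1/m)+m+K$, while $\OPT\ge mK+k(1+c)=k(y-2s+1+c)$. As $m\to\infty$ and then $s\to0$, the ratio of these bounds tends to $1+1/(1+y\ln y)$. It remains to let $y\uparrow1/e$.

For the upper bound, let $\kappa=\frac e{e-1}$, and let $\nu$ have density $\kappa/(1-z)$ on $[0,1/\kappa]$, so that its total mass is $\kappa$. Lemma~\ref{lem:dual}, \eqref{eq:L} and~\eqref{eq:W} remain valid, and $o$ is now deterministic. Consider a player with $V<c$. As $a(x_z)\ge\alpha_o\one\{x_z>\beta_o\}$, integrating Lemma~\ref{lem:dual} against $\nu$ gives
$$\kappa U\ge\kappa\gamma U\ge(1-\gamma)c+\alpha_o\big(\gamma v-\kappa\,\E[\beta_o]\big)\ge w_{io}-\kappa\alpha_o\E[\beta_o].$$
If $o=1$, we use instead that $L(x_1)\ge\gamma\alpha_1(\gamma v-\beta_1)$ by~\eqref{eq:L}, which gives $\kappa U\ge U\ge w_{i1}-\alpha_1\E[\beta_1]$. For $j\ge2$, the payment for position $j-1$ is at least $\alpha_j\beta_j$, so
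$$\alpha_1\beta_1+\kappa\sum_{j\ge2}\alpha_j\beta_j\le\sum_i\big(d_i(\bb)+(\kappa-1)p_i(\bb)\big).$$
Therefore $\OPT$ is at most a sum with one term per player. The term is $\kappa U+\E[d_i(\bb)]+(\kappa-1)P\le(1+\kappa)V$ if $V<c$, and $c+\E[d_i(\bb)]+(\kappa-1)P\le(1+\kappa)c$ otherwise. So $\OPT\le(1+\kappa)\ALW$.
\end{proof}

\section{Possible extensions}\label{sec:open}
Three mechanisms that are equally efficient at pure equilibria behave very differently under uncertainty. With hard budgets only the expressive one has a constant guarantee, whereas with average budgets VCG is the best of the three. Several cases are not covered by our results. The deviations in Theorem~\ref{thm:hard-upper} depend on the equilibrium bids, so we do not know the ex-post liquid price of anarchy of EGFP for coarse correlated equilibria. We have also not determined the price of stability with average budgets, or the bounds for mixed Nash equilibria under complete information.

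Theorem~\ref{thm:hard-lower} also raises a design question. Is there a position mechanism that asks each player for a single number, and still guarantees a constant fraction of the ex-post optimum in every Bayes-Nash equilibrium with hard budgets?

\end{document}
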